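# A Unified Kernel at Finite Width: From the NTK to the NNGP Posterior Mean, One Example at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Neural Tangent Kernel (NTK) describes gradient training of wide networks, and the Neural Network Gaussian Process (NNGP) describes Bayesian inference with them. Zhang, Chen, Tian and Lu proposed to connect the two through the flow $\dot\Theta=-\nabla\mathcal L(\Theta)-\lambda\Theta_0$, where $\Theta_0$ is the initialization. We ask what function this flow learns, and when. We answer for a tanh network with one hidden layer of width $n$ and paired Gaussian initialization. At infinite width, the tangent kernel never approaches the NNGP kernel. At finite width it approaches the arcsine NNGP kernel, after a time of order $n\log n$ and long after the training loss has become negligible. On this time scale the network performs sequential Gaussian conditioning. Its test prediction is the NNGP posterior mean given a subset of the training data, and the subset grows by one example at a time, in uniformly random order. We determine the switching times and their limiting law. The prior mean is explicit and is $O(|\lambda|^{-1/2})$ for large $|\lambda|$.

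**Keywords:** Unified Neural Kernel · Neural Network Gaussian Process · Neural Tangent Kernel · Parameter Initialization · Finite Width · Convergence

## 1. Introduction

Much of the theory of wide networks rests on two kernels. The NNGP kernel [2, 3] is the covariance of a random network and determines its Bayesian predictions. The NTK [4] is the inner product of parameter gradients and determines the outcome of gradient training. The two predictors generally differ, so it is natural to look for one training process that leads from the second to the first.

Zhang et al. [1] suggested a simple candidate: add the constant force $-\lambda\Theta_0$ to gradient flow. They state that the resulting infinite-width Unified Neural Kernel (UNK) equals the NTK at time zero and tends to the NNGP kernel at large times. Their derivation supposes that the trained parameters remain Gaussian, and it does not identify the trained function. This leaves a basic question. *Does a network trained by this flow ever make NNGP predictions, and if so, when?*

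We show that it does, through a mechanism that is absent at infinite width. The force eventually inflates the weights and saturates the neurons. For each training input, the last few unsaturated neurons fit the label without affecting a given test input. When they saturate, the readout layer must fit that label instead, and the test prediction undergoes one step of Gaussian conditioning. Table 1 summarizes the results.

**Table 1.** Stages of training at width $n$, for fixed $\lambda\neq0$.

| Time | Tangent kernel | Test prediction | Result |
|---|---|---|---|
| $t$ fixed | NTK at weight scale $\lvert 1-\lambda t\rvert$ | infinite-width predictor | Theorem 2 |
| $n\ll t\ll n\log n$ | NNGP plus a diverging diagonal | prior mean | Theorem 1 |
| $t\asymp n\log n$ | diagonal terms vanish one by one | posterior mean given a random subset | Theorem 1 |
| $t\gg n\log n$ | NNGP | posterior mean given all data | Theorem 1 |

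Section 2 fixes the setting and reviews earlier work. Section 3 states the main theorem, and Section 4 compares it with the infinite-width limit. Sections 5 and 6 discuss the scope and conclude. All proofs are in the appendix.

## 2. Preliminary

Write $[N]=\{1,\dots,N\}$. Both $|\cdot|$ and $\|\cdot\|$ denote Euclidean norms. We fix training inputs $x_1,\dots,x_N$, labels $y\in\mathbb R^N$, and a test input $x_0$. The inputs are unit vectors in $\mathbb R^d$, no two of which are parallel. Indices $j,j'$ range over $[N]$, and $p,p'$ range over $\{0,\dots,N\}$. For a standard Gaussian vector $\omega\in\mathbb R^d$, put $Z_p=\omega^\top x_p$.

### 2.1 NNGP and NTK

For even $n$ and $\phi=\tanh$, consider

$$
f(x;\Theta)=\frac1{\sqrt n}\sum_{i=1}^n a_i\,\phi(w_i^\top x),\qquad 
\mathcal L(\Theta)=\frac12|r|^2,\qquad r_j=f(x_j;\Theta)-y_j .
$$

Both layers are trained. The initialization $\Theta_0=(\alpha_i,\omega_i)_{i\le n}$ is *paired*: its entries are independent standard Gaussians for $i\le n/2$, and $(\alpha_{i+n/2},\omega_{i+n/2})=(-\alpha_i,\omega_i)$. This standard device [8, 9] makes the initial output zero without changing the limiting kernels.

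With $h_{ip}=w_i^\top x_p$, the tangent kernel $\langle\nabla f(x_p),\nabla f(x_{p'})\rangle$ at time $t$ is

$$
K_t(x_p,x_{p'})=\frac1n\sum_i\phi(h_{ip})\phi(h_{ip'})+\frac{x_p^\top x_{p'}}n\sum_i a_i^2\phi'(h_{ip})\phi'(h_{ip'}). \tag{1}
$$

We denote the diagonal of the second term by $D_p(t)=n^{-1}\sum_i a_i^2\phi'(h_{ip})^2$.

The NTK is the limit of $K_0$ as $n\to\infty$. The NNGP kernel with hidden weights of scale $s$ and unit readout variance is $\mathbb E[\phi(sZ_p)\phi(sZ_{p'})]$. Our flow sends $s$ to infinity, so the relevant NNGP kernel is the arcsine kernel (cf. [10])

$$
k(x_p,x_{p'})=\mathbb E[\operatorname{sgn}Z_p\operatorname{sgn}Z_{p'}]=\tfrac2\pi\arcsin(x_p^\top x_{p'}).
$$

Its Gram matrix is positive definite. Indeed, suppose $\sum_pv_p\operatorname{sgn}(\omega^\top x_p)=0$ almost everywhere. Crossing the hyperplane $x_p^\perp$ at a generic point shows that $v_p=0$.

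### 2.2 Related Studies

Matthews et al. [7] and Lee et al. [6] obtain the NNGP posterior by training only the last layer. Avidan et al. [5] train all layers with Langevin noise and weight decay, and derive a passage from the NTK to the NNGP at infinite width. Their two-time kernel and integral equation are the model for Eqs. (3) and (4) below. They also observe that sigmoidal kernels develop a diagonal peak at large weight variance. Lewkowycz and Gur-Ari [11] study the time-dependent kernel produced by weight decay.

Haas et al. [12] show that a narrow kernel spike can absorb labels while barely affecting test predictions. In our setting such spikes arise during training and later disappear. Wang and Yang [13] exhibit a different late departure from an infinite-width limit, caused by an instability of mean-field training.

Our estimates for the early stage follow the usual continuity argument for lazy training [8, 14]. Our potential for the late stage is inspired by mirror potentials for reparametrized gradient flows, as in [15]. To our knowledge, the transition at time $n\log n$ and its sequential structure are new.

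## 3. The Unified Kernel at Finite Width

We study the flow of [1],

$$
\dot\Theta_t=-\nabla\mathcal L(\Theta_t)-\lambda\Theta_0,\qquad\lambda\ne0, \tag{2}
$$

and write $f_t=f(\cdot;\Theta_t)$. Set $\mu=|\lambda|$ and $s=s(t)=\mu t-\operatorname{sgn}\lambda$, so that $|s|=|1-\lambda t|$. With $s'=s(t')$, define

$$
H_{t,t'}(x_p,x_{p'})=\mathbb E[\phi(sZ_p)\phi(s'Z_{p'})]+ss'\,x_p^\top x_{p'}\,\mathbb E[\phi'(sZ_p)\phi'(s'Z_{p'})]. \tag{3}
$$

Let $\bar f$ be the unique solution of the linear Volterra equation

$$
\bar f_t(x_p)=-\sum_j\int_0^tH_{t,t'}(x_p,x_j)\,\bar r_j(t')\,dt',\qquad \bar r_j(t)=\bar f_t(x_j)-y_j. \tag{4}
$$

Section 4 shows that $\bar f$ is the infinite-width predictor and that $\bar r$ is integrable. What the readout layer learns during this early stage is the deterministic function

$$
m(x_p)=-\sum_j\int_0^\infty\mathbb E[\operatorname{sgn}(Z_p)\,\phi(sZ_j)]\,\bar r_j(t)\,dt .
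$$

For $S\subseteq[N]$, let $X_S,y_S$ be the corresponding examples, and define

$$
g_S(x_0)=m(x_0)+k(x_0,X_S)\,k(X_S,X_S)^{-1}\big(y_S-m(X_S)\big),\qquad g_\emptyset=m .
$$

This is the posterior mean of a Gaussian process with mean $m$ and covariance $k$, given the examples in $S$.

### 3.1 The Transition to the NNGP

Define $T_n$ by $s(T_n)=n(\log n)^{-3/2}$. The switching times are read off from the initialization:

$$
\zeta_p=\min_i|\omega_i^\top x_p|,\qquad \tau_p=\frac{\log n}{4\mu\zeta_p},\qquad S(t)=\{j\in[N]:\tau_j<t\}.
$$

**Theorem 1.** *Fix $\lambda\neq0$, $\varepsilon\in(0,1)$, and any sequence $A_n\to\infty$. The following hold as $n\to\infty$.*

*(i) In probability and uniformly over $t\ge T_n$, we have $\mathcal L(\Theta_t)\to0$ and*

$$
K_t(x_p,x_{p'})-D_p(t)\mathbf 1_{p=p'}\to k(x_p,x_{p'}).
$$

*With probability tending to one, $D_p(t)\ge n^{\varepsilon/2}$ for all $t\in[T_n,(1-\varepsilon)\tau_p]$, and $D_p(t)\le n^{-\varepsilon/2}$ for all $t\ge(1+\varepsilon)\tau_p$.*

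*(ii) Let $\mathcal T_n=\{t\ge A_nn:\ |t/\tau_j-1|\ge\varepsilon\text{ for all }j\in[N]\}$. Then*

$$
\sup_{t\in\mathcal T_n}\big|f_t(x_0)-g_{S(t)}(x_0)\big|\to0\quad\text{in probability.}
$$

*(iii) The variables $\mu\tau_p/(n\log n)$ converge jointly in law to independent Fréchet variables with distribution function*

$$
\Pi(\theta)=\exp\Big(-\frac1{4\sqrt{2\pi}\,\theta}\Big),\qquad\theta>0.
$$

Theorem 1 says that the network conditions on its examples one at a time, although it fits all of them throughout. By (iii), the order is asymptotically uniform. It does not depend on the labels.

The constant $1/4$ has a short explanation. Let $s=n^{1+o(1)}$. The neuron closest to orthogonal to $x_j$ contributes about $s^2n^{-1}e^{-4s\zeta_j}\approx n^{1-t/\tau_j}$ to $D_j$. While this is large, the hidden layer removes the $j$-th residual before the readout can respond. After $\tau_j$, only the readout can fit the label.

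The main difficulty is that linearization does not control these neurons near $\tau_j$. The loss gradient could hold one of them unsaturated and postpone the switch indefinitely. We exclude this with a nonquadratic potential, which shows that the loss gradient displaces each neuron by only $O((\log n)^{4/5})$ over all time. Appendix C gives the full proof.

### 3.2 Examples and Corollaries

The first corollary describes the end of training. Write $X=X_{[N]}$.

**Corollary 1.** *With probability tending to one, $K_t$ and $f_t(x_0)$ have limits as $t\to\infty$. These limits converge in probability to $k$ and $g_{[N]}(x_0)$ as $n\to\infty$. As $|\lambda|\to\infty$,*

$$
g_S(x_0)=k(x_0,X_S)\,k(X_S,X_S)^{-1}y_S+O(|\lambda|^{-1/2}).
$$

The second describes the network in the middle of the transition.

**Corollary 2.** *At time $t=\theta n\log n/\mu$ with fixed $\theta>0$, the prediction $f_t(x_0)$ converges in law to $g_S(x_0)$, where $S$ contains each example independently with probability $\Pi(\theta)$.*

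**Example with orthonormal training inputs.** Here $k(X,X)$ is the identity. Uniformly over $t\in\mathcal T_n$,

$$
f_t(x_0)=\frac2\pi\sum_{j:\,\tau_j<t}y_j\arcsin(x_0^\top x_j)+O(|\lambda|^{-1/2})+o_{\mathbb P}(1).
$$

The prediction is a staircase with one step for each example.

## 4. Convergence at Infinite Width

We now take the limits in the order used in [1].

**Theorem 2.** *Fix $\lambda\ne0$.*

*(i) For every deterministic sequence $t_n\le T_n$, we have $f_{t_n}(x_0)-\bar f_{t_n}(x_0)\to0$ in probability.*

*(ii) We have $|\bar r(t)|=O((1+t)^{-3/2})$, and $\bar f_\infty(x_0)=\lim_{t\to\infty}\bar f_t(x_0)$ exists. Both $\int_0^\infty|\bar r|\,dt$ and $\bar f_\infty(x_0)$ are $O(|\lambda|^{-1/2})$ as $|\lambda|\to\infty$.*

*(iii) For fixed $t$, we have $K_t\to H_{t,t}$ in probability. As $t\to\infty$, the diagonal of $H_{t,t}$ diverges, while for $p\neq p'$ and $\rho=x_p^\top x_{p'}$,*

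$$
H_{t,t}(x_p,x_{p'})\to\frac2\pi\Big(\arcsin\rho+\frac{\rho}{\sqrt{1-\rho^2}}\Big).
$$

The kernel $H_{0,0}$ is the NTK. By (iii), no scalar multiple of $H_{t,t}$ converges to $k$ unless all the inputs are orthogonal. In our setting, therefore, the tangent kernel has the limit proposed in [1] only when the order of limits is reversed.

The difference is also visible in the predictions:

$$
\lim_{t\to\infty}\lim_{n\to\infty}f_t(x_0)=O(|\lambda|^{-1/2}),\qquad
\lim_{n\to\infty}\lim_{t\to\infty}f_t(x_0)=k(x_0,X)k(X,X)^{-1}y+O(|\lambda|^{-1/2}).
$$

For large $|\lambda|$, the infinite network memorizes the labels and predicts almost zero elsewhere, whereas the finite network eventually performs NNGP regression. Appendix B proves Theorem 2.

## 5. Discussions

Our setting differs from that of [1], which allows any depth and uses independent initial weights. We use one tanh hidden layer, the NTK parametrization, a linear readout, and pairing. Pairing removes the output of order $s$ that the force alone would create. Deeper networks and unpaired initialization remain open.

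The results concern continuous time, a fixed dataset, and a fixed test input. They do not describe the test prediction between $T_n$ and $A_nn$, or inside the switching windows. Some error terms decay only as powers of $\log n$. We report no experiments and make no claim about the width at which the steps become visible.

## 6. Conclusions

A constant force along the initialization takes a fully trained tanh network from the NTK to the arcsine NNGP kernel and its posterior mean. The transition is a finite-width effect, governed by the last neurons to saturate. It occurs at times of order $n\log n/|\lambda|$, one training example at a time.

# Appendix

## A. Preparations

Write $\ell=\log n$, $\sigma_1=n\ell^{-3/2}$, $\langle s\rangle=\max\{1,s\}$, $z_{ip}=\omega_i^\top x_p$, and $E_{ip}=e^{-2|s||z_{ip}|}$. We use the elementary bounds

$$
e^{-2|v|}\le\phi'(v)\le4e^{-2|v|},\qquad|\phi''|\le2\phi',\qquad|\phi(v)\mp1|\le2e^{\mp2v}. \tag{5}
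$$

The flow exists for all time, since $\dot{\mathcal L}\le-\frac12\|\nabla\mathcal L\|^2+\frac12\lambda^2\|\Theta_0\|^2$ makes its velocity locally square integrable.

Both $f$ and $K$ are invariant under $\Theta\mapsto-\Theta$. If $\lambda>0$, we replace the trajectory by its negative, keeping $\Theta_0$ for the original initialization. For either sign of $\lambda$, the trajectory is then $s\Theta_0+\Delta$, where $\Delta=(b_i,u_i)_i$ starts at zero and $\dot\Delta=-\nabla\mathcal L$. Thus $a_i=s\alpha_i+b_i$, $h_{ip}=sz_{ip}+u_i^\top x_p$, and

$$
\dot b_i=-\frac1{\sqrt n}\sum_jr_j\phi(h_{ij}),\qquad\dot u_i=-\frac{a_i}{\sqrt n}\sum_jr_j\phi'(h_{ij})\,x_j. \tag{6}
$$

Pairing gives $\sum_i\alpha_i\psi(\omega_i)=0$ for every function $\psi$. Hence $f_t(x_p)=F_p+G_p$, where

$$
F_p=\frac1{\sqrt n}\sum_ib_i\phi(h_{ip}),\qquad G_p=\frac s{\sqrt n}\sum_i\alpha_i\big[\phi(h_{ip})-\phi(sz_{ip})\big]. \tag{7}
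$$

The residual satisfies $r(0)=-y$ and

$$
\dot r=-K_t(X,X)\,r+\mu q,\qquad q_j=\frac1{\sqrt n}\sum_i\big[\alpha_i\phi(h_{ij})+a_i\phi'(h_{ij})z_{ij}\big]. \tag{8}
$$

Every pair $(Z_p,Z_{p'})$ with $p\ne p'$ has a bounded density. For fixed $v_p\ge0$, it follows that

$$
\mathbb P(n\zeta_p>v_p\ \forall p)=\Big(1-\frac{2\sum_pv_p}{\sqrt{2\pi}\,n}+O(n^{-2})\Big)^{n/2}\to\prod_pe^{-v_p/\sqrt{2\pi}}. \tag{9}
$$

**Lemma 1.** *For every $\eta>0$ there is $M$, independent of $\lambda$, such that for large $n$ the following event $\mathcal G$ has probability at least $1-\eta$.*

*(G1) $\max_i|\alpha_i|\le2\sqrt\ell$ and $\|\Theta_0\|^2\le Mn$.*

*(G2) For all $1\le s\le\sigma_1$, all $j$, and all $j'\neq j$,*

$$
\sum_i(1+\alpha_i^2)E_{ij}\le\frac{Mn}s,\qquad
\#\{i:|\alpha_i|\ge1,\ s|z_{ij}|\le1\}\ge\frac n{Ms},\qquad
\sum_i(1+\alpha_i^2)E_{ij}E_{ij'}\le\frac{Mn}{s^{3/2}}.
$$

*(G3) The sets $I_p=\{i:|z_{ip}|\le20\ell/\sigma_1\}$ are disjoint, and each has at most $\ell^3$ elements.*

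*(G4) $\ell^{-1/10}\le n\zeta_p\le\ell^{1/10}$, and the neurons attaining $\zeta_p$ have $|\alpha_i|\ge1/\ell$.*

*(G5) The entries $\hat k_{pp'}=n^{-1}\sum_i\operatorname{sgn}z_{ip}\operatorname{sgn}z_{ip'}$ are within $n^{-1/3}$ of $k(x_p,x_{p'})$.*

*Proof.* The $n/2$ pairs of neurons are independent. Gaussian tails and Chebyshev's inequality give (G1) and (G5). Eq. (9) and the independence of $\alpha_i$ from $\omega_i$ give (G4). Markov's inequality gives (G3), because $\mathbb E|I_p|=O(\ell^{5/2})$ and $\mathbb E|I_p\cap I_{p'}|=O(\ell^5/n)$.

The quantities in (G2) are monotone in $s$, so it suffices to treat powers of two up to $2\sigma_1$ and then enlarge $M$. The first two have mean of order $n/s$ and variance $O(n/s)$. Each deviates by half its mean with probability $O(s/n)$, and these probabilities sum to $O(\sigma_1/n)\to0$. The third has mean $O(n/s^2)$, so its bound fails with probability $O(M^{-1}s^{-1/2})$. These probabilities sum to $O(1/M)$. ∎

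From now on, pathwise estimates are made on $\mathcal G$ for large $n$. Since $\eta$ is arbitrary, this suffices for convergence in probability. Constants $c_0,C_0$ may depend on the inputs, the labels and $\eta$. Constants $C$ may also depend on $\lambda$.

**Lemma 2.** *For $t\le T_n$, we have $|r|\le C\langle s\rangle^{-3/2}$, $\|\Delta\|\le C$, and*

$$
|b_i|\le\frac C{\sqrt n},\qquad|u_i|\le\frac{C(1+|\alpha_i|)}{\sqrt n}\min\Big\{\langle s\rangle^{1/2},\ \sum_j|z_{ij}|^{-1/2}\Big\}. \tag{10}
$$

*In particular, $\max_i(|b_i|+|u_i|)\le C\ell^{-1/4}$. If $\mu\ge1$, then $\int_0^{T_n}|r|\,dt\le C_0\mu^{-1/2}$.*

*Proof.* Let $R\ge1$ be a constant chosen below. Work on the maximal initial subinterval of $[0,T_n]$ on which $\|\Delta\|\le R$ and $\max_i(|b_i|+|u_i|)\le1$. Until $R$ is chosen, constants do not depend on it. On this interval, $\phi'(h_{ij})\asymp E_{ij}$ and $|a_i|\le\langle s\rangle(1+|\alpha_i|)$.

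*The residual.* For $s\ge2$, the neurons counted in (G2) have $|a_i|\ge s/2$ and $|h_{ij}|\le2$. Hence $D_j\ge2c_0s$. By (G2), the off-diagonal training entries of the second term of (1) are at most $C_0s^{1/2}$ in absolute value. The first term is positive semidefinite. So $K_t(X,X)\succeq c_0sI$ for $s\ge s_*$, where $s_*\ge2$ does not depend on $\lambda$.

By pairing,

$$
\sqrt n\,q_j=\sum_i\Big(\alpha_i[\phi(h_{ij})-\phi(sz_{ij})]+s\alpha_iz_{ij}[\phi'(h_{ij})-\phi'(sz_{ij})]+b_iz_{ij}\phi'(h_{ij})\Big).
$$

For $s\ge1$, the summand is bounded by $C_0(1+|\alpha_i|)(|b_i|+|u_i|)E_{ij}^{1/2}$. For $|s|\le1$, it is bounded by $C_0|\alpha_i||u_i|+|b_i||z_{ij}|$. Cauchy–Schwarz, (G1) and (G2) give $|q|\le C_0\langle s\rangle^{-1/2}\|\Delta\|$. Thus, for almost every $t$,

$$
\frac d{dt}|r|\le-c_0s\,\mathbf 1_{s\ge s_*}|r|+C_0\mu\langle s\rangle^{-1/2}\|\Delta\|. \tag{11}
$$

A sufficiently large multiple of $Rs^{-3/2}$ is a supersolution once $s\ge s_*$ and $s^2\ge3\mu/c_0$. Before then, $|r|\le CR$. Hence $|r|\le CR\langle s\rangle^{-3/2}$.

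*The displacement.* Integrate (6), using

$$
\int_{-1}^s\langle v\rangle^{-1/2}e^{-2|v||z|}\,dv\le C_0\min\{\langle s\rangle^{1/2},|z|^{-1/2}\}.
$$

This gives (10) with $CR$ in place of $C$, and so $\max_i(|b_i|+|u_i|)\le CR\ell^{-1/4}$.

By (7) and Taylor's theorem, $|\langle\nabla f(x_j),\Delta\rangle-f_t(x_j)|\le C\langle s\rangle\sqrt{\ell/n}\,R^2$. Since $\dot\Delta=-\sum_jr_j\nabla f(x_j)$, we obtain

$$
\tfrac12\|\Delta_t\|^2\le-\int_0^tr^\top(r+y)\,dt'+CR^3\ell^{-1/4}. \tag{12}
$$

The first term is at most $|y|\int_0^t|r|\le CR$. Choose $R$ with $R^2>2CR+1$, and then take $n$ large. Both assumed bounds hold strictly, so the interval is all of $[0,T_n]$.

*Dependence on $\mu$.* Let $\mu\ge1$, $J=\int_0^{T_n}|r|\,dt$, and $t_*=(s_*+1)\mu^{-1/2}$. Then $s(t_*)\ge s_*$ and $s(t_*)\asymp\mu^{1/2}$. For large $n$, (12) gives $\|\Delta\|^2\le2|y|J+\mu^{-1/2}$ on $[0,T_n]$. Because $-r^\top(r+y)\le|y|^2/4$, it also gives $\|\Delta\|^2\le C_0\mu^{-1/2}$ on $[0,t_*]$. By (11), $|r|\le C_0$ on $[0,t_*]$.

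On $[t_*,T_n]$, divide (11) by $c_0s$ and integrate. Integration by parts gives $-\int s^{-1}\,d|r|\le|r(t_*)|/s(t_*)$. Therefore

$$
J\le C_0\mu^{-1/2}+C_0\mu^{-1/4}(J+\mu^{-1/2})^{1/2},
$$

which implies $J\le C_0\mu^{-1/2}$. ∎

## B. Full Proof of Theorem 2

Insert the integrated form of (6) into (7), and apply the mean value theorem to $G_p$. This gives the exact identity

$$
f_t(x_p)=-\sum_j\int_0^t\hat H_{t,t'}(x_p,x_j)\,r_j(t')\,dt',
$$

where, for some $\xi_{ip}(t)$ between $sz_{ip}$ and $h_{ip}(t)$,

$$
\hat H_{t,t'}(x_p,x_j)=\frac1n\sum_i\Big[\phi(h_{ip}(t))\phi(h_{ij}(t'))+x_p^\top x_j\,s\alpha_ia_i(t')\,\phi'(\xi_{ip}(t))\,\phi'(h_{ij}(t'))\Big].
$$

Let $H^n$ be the same expression with $\Delta=0$, so that $\mathbb EH^n=H$. By Lemma 2 and $|(\log\phi')'|\le2$, for $t'\le t\le T_n$,

$$
|\hat H-H^n|\le C\ell^{-1/4}B,\qquad B=1+\frac{\langle s\rangle\langle s'\rangle}n\sum_i(1+\alpha_i^2)\phi'(sz_{ip})\phi'(s'z_{ij}).
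$$

**Bounded times.** On a bounded time interval, $B$ is bounded by (G1), and $H^n\to H$ uniformly by the uniform law of large numbers. Grönwall's inequality shows that $r\to\bar r$ locally uniformly, in probability. The same comparison applied to (1) gives $K_t\to H_{t,t}$.

Take $\eta=1/2$. Since $\bar r$ is deterministic, it inherits both bounds on $r$ from Lemma 2. This proves the assertions about $\bar r$ in (ii).

**Growing times.** Let $p=0$. The joint and marginal densities of $(Z_0,Z_j)$ are bounded, so

$$
\mathbb E[\phi'(sZ_0)\phi'(s'Z_j)]\le\frac{C_0}{\langle s\rangle\langle s'\rangle}.
$$

Consequently $|H|\le\mathbb E|H^n|\le\mathbb EB\le C_0$ and $\operatorname{Var}H^n\le C_0\langle s\rangle\langle s'\rangle/n$. For $t'\le t\le T_n$, it follows that

$$
\mathbb E\big[\mathbf 1_{\mathcal G}|\hat H_{t,t'}-H_{t,t'}|\big]\le C\ell^{-1/4}+C\min\{1,(\langle s'\rangle\sigma_1/n)^{1/2}\}.
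$$

On $\mathcal G$,

$$
|f_{t_n}(x_0)-\bar f_{t_n}(x_0)|\le C\sum_j\int_0^{t_n}|\hat H_{t_n,t'}-H_{t_n,t'}|(x_0,x_j)\,\langle s'\rangle^{-3/2}dt'+C\int_0^{t_n}|r-\bar r|\,dt'.
$$

The first term, restricted to $\mathcal G$, tends to zero in mean by dominated convergence. The second tends to zero in probability, by local uniform convergence and the common integrable bound on $r$ and $\bar r$. This proves (i).

**Large-time limits.** As $s\to\infty$, the function $s\phi'(s\,\cdot)$ is an approximate identity of mass 2. Thus $H_{t,t'}(x_0,x_j)$ converges for each fixed $t'$. Since it is bounded by $C_0$, the limit $\bar f_\infty(x_0)$ exists and $|\bar f_\infty(x_0)|\le C_0\int_0^\infty|\bar r|$. This completes (ii).

Similarly, $s^2\mathbb E[\phi'(sZ_p)\phi'(sZ_{p'})]\to4/(2\pi\sqrt{1-\rho^2})$ for $p\ne p'$, while $s^2\mathbb E[\phi'(sZ_p)^2]\asymp s$. This proves (iii). ∎

## C. Full Proof of Theorem 1

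Part (iii) follows from (9), because $\mu\tau_p/(n\ell)=1/(4n\zeta_p)$. For (i) and (ii) we study $t\ge T_n$. The symbol $\Lambda$ denotes a time-independent bound of the form $C\ell^C$, which may change from line to line.

### C.1 A Potential for Saturating Neurons

**Lemma 3.** *For $\delta\in\mathbb R$ and $|\vartheta|\le1$, let*

$$
\Psi(\delta,\vartheta)=\tfrac14\big[\cosh2\delta-1+\vartheta(\sinh2\delta-2\delta)\big].
$$

*(a) For all real $v$, we have $\partial_\delta\Psi(\delta,\phi(v))\,\phi'(v+\delta)=\phi(v+\delta)-\phi(v)$.*

*(b) We have $\Psi\ge\max\{0,|\delta|/2-1/4\}$ and $|\partial_\delta\Psi|\le e^{2|\delta|}$. If $|\delta|\le1$, then $\Psi\le C_0\delta^2$.*

*(c) We have $\operatorname{sgn}(\vartheta)\,\partial_\vartheta\Psi\le\Psi$.*

*Proof.* Differentiation gives $\partial_\delta\Psi=\sinh\delta\,(\cosh\delta+\vartheta\sinh\delta)$. At $\vartheta=\tanh v$, this equals $\sinh\delta\cosh(v+\delta)/\cosh v$. Multiplying by $\cosh^{-2}(v+\delta)$ proves (a). The upper bounds in (b) are immediate, and the lower bound follows from

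$$
\cosh2\delta-1-|\sinh2\delta-2\delta|=e^{-2|\delta|}-1+2|\delta|\ge0.
$$

If $\vartheta\delta\le0$, the left side of (c) is nonpositive. Otherwise $4\Psi\ge\cosh2\delta-1\ge|\sinh2\delta-2\delta|$, which proves (c). ∎

### C.2 Estimates for All Late Times

Let $\kappa>0$ be half the least eigenvalue of $k(X,X)$.

**Lemma 4.** *For all $t\ge T_n$,*

$$
\max_i|u_i|\le C\ell^{4/5},\qquad\max_i|b_i|\le\frac\Lambda{\sqrt n},\qquad|r|\le\frac{\Lambda n}{s^2}.
$$

*Moreover, $\int_{T_n}^\infty|r|\,dt\le\Lambda$ and $\int_{T_n}^\infty D_jr_j^2\,dt\le\Lambda/n$.*

*Proof.* Work on the maximal interval starting at $T_n$ on which $\max_i|u_i|\le\ell$ and $\|b\|\le\ell$. On this interval, $n\le s^2$, $|a_i|\le s^2$ and $|z_{ip}|\le s$.

**Step 1: saturation.** Call $(i,p)$ *saturated* if $s|z_{ip}|\ge20\log s$. For such a pair, (5) and $e^{2|u_i|}\le s^4$ give

$$
\phi'(h_{ip}),\quad|\phi(h_{ip})-\operatorname{sgn}z_{ip}|,\quad|\phi(sz_{ip})-\operatorname{sgn}z_{ip}|\ \le\ s^{-35}. \tag{13}
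$$

Since $(\log s)/s$ decreases, every pair with $i\notin I_p$ is saturated. By (G4), all pairs are saturated once $s\ge\sigma_2:=n\ell^2$. Using (G3) and (G5) in (1), we get

$$
K_t(x_p,x_{p'})=k(x_p,x_{p'})+D_p\mathbf 1_{p=p'}+O(n^{-1/3}). \tag{14}
$$

In particular, $r^\top K_t(X,X)r\ge\sum_j(\kappa+D_j)r_j^2$.

**Step 2: dissipation.** By (7), (8) and pairing,

$$
q_j=\frac{G_j}s+\frac1{\sqrt n}\sum_ia_i\phi'(h_{ij})z_{ij}.
$$

We have $|G_j|=|r_j+y_j-F_j|\le|r_j|+C\ell$. By Cauchy–Schwarz, the indices $i\in I_j$ contribute at most $D_j^{1/2}\ell^{3/2}\cdot20\ell/\sigma_1$ to the second term. By (13), the other indices contribute $O(s^{-10})$. For $s\ge\sigma_2$, all of $q_j$ is $O(s^{-10})$. Combining the two ranges of $s$ gives

$$
|q_j|\le|r_j|/\sigma_1+\Lambda ns^{-2}(\kappa+D_j)^{1/2}.
$$

Eq. (8) and Young's inequality now yield

$$
\dot{\mathcal L}\le-\frac12\sum_j(\kappa+D_j)r_j^2+\Lambda n^2s^{-4}. \tag{15}
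$$

At time $T_n$, Lemma 2 gives $\mathcal L\le C\sigma_1^{-3}$. Comparison with a multiple of $n^2s^{-4}$ shows that $|r|\le\Lambda ns^{-2}$, and hence $\int_{T_n}^t|r|\le\Lambda$. By (6), $|b_i|\le\Lambda/\sqrt n$. Integrating (15) gives $\int_{T_n}^tD_jr_j^2\le\Lambda/n$.

By (6), (13) and the disjointness in (G3), we also have

$$
\dot u_i=\begin{cases}-n^{-1/2}a_ir_j\phi'(h_{ij})\,x_j+O(s^{-30}),&i\in I_j,\ j\in[N],\\ O(s^{-30}),&i\notin I_1\cup\dots\cup I_N.\end{cases} \tag{16}
$$

**Step 3: the potential.** Let $\hat k_X$ be the training block of $\hat k$, and set

$$
b_i^*=n^{-1/2}\sum_j\operatorname{sgn}(z_{ij})\,(\hat k_X^{-1}y)_j .
$$

Then $|b_i^*|\le C/\sqrt n$ and $n^{-1/2}\sum_ib_i^*\operatorname{sgn}z_{ij}=y_j$. With $\delta_{ij}=u_i^\top x_j$, define

$$
V=\tfrac12\|b-b^*\|^2+\sum_j\sum_{i\in I_j}\Psi\big(\delta_{ij},\phi(sz_{ij})\big).
$$

Lemmas 2 and 3(b) give $V(T_n)\le C$. The derivative of $V$ has three parts.

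First, (6), (13) and (G3) give

$$
\frac d{dt}\tfrac12\|b-b^*\|^2=-\sum_jr_j\big(F_j-y_j+O(\Lambda/n)\big).
$$

Second, (16) and Lemma 3(a, b) give

$$
\begin{aligned}
\sum_{i\in I_j}\partial_\delta\Psi\;\dot\delta_{ij}
&=-\frac{r_j}{\sqrt n}\sum_{i\in I_j}(s\alpha_i+b_i)\big[\phi(h_{ij})-\phi(sz_{ij})\big]+O(s^{-10})\\
&=-r_j\big(G_j+O(\Lambda/n)\big)+O(s^{-10}).
\end{aligned}
$$

Since $F_j+G_j-y_j=r_j$, the main terms of these two parts sum to $-|r|^2$.

Third, consider the dependence through $\phi(sz_{ij})$. By Lemma 3(c), each term contributes at most $\mu|z_{ij}|\phi'(sz_{ij})\Psi$. Put $\sigma_3=n\ell^{1/10}$. From $\phi'(v)\le(1+v^2)^{-1}$ and (G4),

$$
|z_{ij}|\phi'(sz_{ij})\le\beta(s):=\min\Big\{\frac1{2s},\frac{\sigma_3}{s^2}\Big\},\qquad
\int_{\sigma_1}^\infty\beta(s)\,ds\le\frac12\log\frac{\sigma_3}{\sigma_1}+1=\frac45\log\ell+1.
$$

Altogether,

$$
\dot V\le\mu\beta(s)V+\frac\Lambda n|r|+Cs^{-10}.
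$$

The last two terms have integral $o(1)$, so Grönwall's inequality gives $V\le C\ell^{4/5}$.

It follows that $\|b\|\le C\ell^{2/5}$. By Lemma 3(b), $|\delta_{ij}|\le C\ell^{4/5}$ for $i\in I_j$. By (16), the component of such a $u_i$ orthogonal to $x_j$ moves by $o(1)$, as does every $u_i$ with $i\notin I_1\cup\dots\cup I_N$. Hence $\max_i|u_i|\le C\ell^{4/5}$. Both assumed bounds hold strictly, so the interval is $[T_n,\infty)$. ∎

In particular, (13), (14) and (16) hold for all $t\ge T_n$.

### C.3 Proof of Part (i)

The first assertion follows from (14) and Lemma 4. For the second, put $\theta_p=t/\tau_p$. Uniformly over $t\ge T_n$,

$$
e^{-4s\zeta_p}\asymp n^{-\theta_p},\qquad\Lambda^{-1}\le s/n\le\Lambda(1+\theta_p),\qquad e^{4\max_i|u_i|}=n^{o(1)}.
$$

By (G4), a neuron attaining $\zeta_p$ has $|a_i|\ge s/(2\ell)$. Every neuron has $|a_i|\le3s\sqrt\ell$. Apply (5) on $I_p$ and (13) off $I_p$ to obtain

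$$
n^{1-\theta_p-o(1)}\le D_p\le(1+\theta_p)^2\,n^{1-\theta_p+o(1)}+O(s^{-10}).
$$

The function $(1+\theta)^2n^{-\theta}$ decreases on $[0,\infty)$, so (i) follows. The same argument applied to (7) gives

$$
|G_j|\le(1+\theta_j)\,n^{(1-\theta_j)/2+o(1)}+O(s^{-10})=o(1)\quad\text{uniformly over }t\ge(1+\varepsilon)\tau_j. \tag{17}
$$

### C.4 Proof of Part (ii)

**The readout term.** Put $\tilde F_p=n^{-1/2}\sum_ib_i\operatorname{sgn}z_{ip}$. For $t\ge T_n$, Lemma 4, (13) and (G3) give $F_p=\tilde F_p+O(\Lambda/n)$. At all times,

$$
\frac d{dt}\tilde F_p=-\sum_jr_j\cdot\frac1n\sum_i\operatorname{sgn}(z_{ip})\,\phi(h_{ij}).
$$

The coefficient of $r_j$ is bounded by 1. For fixed $t$, it converges in probability to $\mathbb E[\operatorname{sgn}(Z_p)\phi(sZ_j)]$. Also $r\to\bar r$, with the integrable bound of Lemma 2. Hence $\tilde F_p(T_n)\to m(x_p)$ in probability.

After $T_n$, the coefficient is $k(x_p,x_j)+O(n^{-1/3})$, and $\int_{T_n}^\infty|r|\le\Lambda$. Therefore, uniformly over $t\ge T_n$,

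$$
F_p(t)=m(x_p)+\sum_jk(x_p,x_j)\gamma_j(t)+o_{\mathbb P}(1),\qquad\gamma_j(t)=-\int_{T_n}^tr_j\,dt'. \tag{18}
$$

Let $t\in\mathcal T_n$ and $S=S(t)$. If $j\notin S$, then $t\le(1-\varepsilon)\tau_j\le\Lambda n$. Part (i) and Lemma 4 give

$$
\gamma_j(t)^2\le\int_{T_n}^tD_jr_j^2\,dt'\int_{T_n}^tD_j^{-1}\,dt'\le\Lambda n^{-\varepsilon/2}\to0.
$$

If $j\in S$, then $t\ge(1+\varepsilon)\tau_j$, and (17) gives $F_j=y_j+r_j-G_j=y_j+o(1)$. Substituting both facts into (18) yields

$$
k(X_S,X_S)\gamma_S=y_S-m(X_S)+o_{\mathbb P}(1).
$$

Every such matrix has least eigenvalue at least $2\kappa$. Taking $p=0$ in (18), we conclude that $F_0(t)=g_{S(t)}(x_0)+o_{\mathbb P}(1)$ uniformly on $\mathcal T_n$.

**The hidden-layer term.** It remains to show that $G_0\to0$ uniformly over $t\ge A_nn$. Neurons outside $I_0$ contribute $O(s^{-10})$. A neuron in $I_0$ lies in no $I_j$. By (10) and (16), it satisfies $|u_i|\le1$ and

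$$
|u_i|\le Cn^{-1/2}(1+|\alpha_i|)\Big(1+\sum_j|z_{ij}|^{-1/2}\Big)
$$

at all times. Hence $|G_0|\le CU(s)+o(1)$, where

$$
U(s)=\frac sn\sum_i(1+\alpha_i^2)\Big(1+\sum_j|z_{ij}|^{-1/2}\Big)e^{-2s|z_{i0}|}.
$$

Let $\sigma=s(A_nn)$ and $v_n=(\sigma/n)^{1/2}$, so that $v_n\to\infty$. By (9), the event $\{\sigma\zeta_0\ge v_n\}$ has probability tending to one. On this event, $U$ decreases on $[\sigma,\infty)$. The conditional density of $Z_j$ given $Z_0$ is uniformly bounded, so $\mathbb E[\,|Z_j|^{-1/2}\mid Z_0]\le C_0$. Thus

$$
\mathbb E\big[U(\sigma)\mathbf 1_{\sigma\zeta_0\ge v_n}\big]\le C_0\int_{|v|\ge v_n}e^{-2|v|}\,dv\to0.
$$

Since $f_t(x_0)=F_0+G_0$, this proves (ii). ∎

## D. Full Proofs of Corollaries 1 and 2

On $\mathcal G$, the residual is integrable, so $b$ converges as $t\to\infty$. All pairs are saturated for $s\ge\sigma_2$. By (13), $K_t\to\hat k$ and $f_t(x_0)\to n^{-1/2}\sum_ib_i(\infty)\operatorname{sgn}z_{i0}$. Theorem 1 identifies the limits of these quantities as $n\to\infty$. Finally, Theorem 2(ii) gives $|m(x_p)|\le\sqrt N\int_0^\infty|\bar r|=O(|\lambda|^{-1/2})$. This proves Corollary 1.

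For Corollary 2, take $A_n=\sqrt\ell$. The law in Theorem 1(iii) is continuous, so the limiting probability that $\theta n\ell/\mu\notin\mathcal T_n$ tends to zero with $\varepsilon$. Parts (ii) and (iii) of Theorem 1 then give the claim. ∎
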